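\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Hn}{H_{\rm noise}}
\newcommand{\Hr}{H_{\rm resp}}
\newcommand{\Jp}{J_{\rm pair}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\nb}{\bar n}

\begin{document}

\title{Maximally informative interactions in large, sparsely spiking networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether interactions between neurons help to transmit information has been studied mostly for small networks or for response functions of a prescribed form. Here we maximize the information over all decision boundaries, at any level of independent Gaussian input noise. We work to leading order in the limit of many sparsely firing neurons, with an entropy budget proportional to the input dimension. The input has independent log-concave components (for example uniform, Gaussian or Laplace), multiplied by a common, possibly random, contrast. The maximum is given by a variational problem in one input dimension, which we solve in closed form for Gaussian components. In every optimal network the redundancy is a vanishing fraction of the information. Interactions can nevertheless arise in two ways. For white Gaussian input, neurons with spike probability $P$ that are selective to $o(\ln(1/P))$ dimensions cannot carry extensive information without extensive redundancy. If the input dimension is much larger than $\ln^2(1/P)$, the best such networks include one that is, to leading order in entropy, a pairwise Ising model with Hebbian couplings. For Gaussian components with fluctuating contrast, the spike count of every optimal network follows an explicit function of the contrast. This forces a positive mean coupling. For a flat spectrum and a contrast with positive density, the resulting lower bound on the coupling grows without limit as the noise increases.
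\end{abstract}

\maketitle

\section{Introduction}

Sensory information is carried by large populations of noisy cells, each of which is silent most of the time. We write the response of $N$ neurons in a short time window as a word $\sigma$, with $\sigma_i=1$ for a spike and $\sigma_i=0$ for silence. In the retina the distribution of these words is close to an Ising model \cite{Schneidman,Shlens},
\begin{equation}\label{ising}
P_\sigma=\frac1Z\exp\Big[\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big],
\end{equation}
and one would like to know whether such interactions follow from efficient coding. The quantity to be maximized is the mutual information between the input $X$ and the response,
\[
I=\Hr-\Hn,\qquad \Hr=H(\sigma),\qquad \Hn=H(\sigma|X),
\]
which we measure in nats.

We use two measures of interaction. The multi-information $R=\sum_iH(\sigma_i)-\Hr$ is the entropy removed by interactions of all orders. For neurons with independent noise it equals the redundancy $\sum_iI(X;\sigma_i)-I$. The mean coupling $\Jp=\ln(P_{11}P_{00}/P_{10}P_{01})$ is the coupling in Eq.~(\ref{ising}) for the joint distribution of two distinct neurons drawn at random.

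Barlow proposed that efficient codes have little redundancy \cite{Barlow}. This agrees with information maximization at low noise \cite{Nadal}, whereas for linear filters strong noise favors redundancy \cite{Atick}. Fitzgerald and Sharpee \cite{FS} posed the problem for spiking neurons without prescribing the response functions, by optimizing the decision boundaries of Ref.~\cite{SB}. In a small-noise approximation they found zero couplings for uniform and Gaussian inputs. For two neurons with two-dimensional Laplace input they found numerically a coupling that grows with noise. They also reported redundancy when the neurons outnumber the input dimensions. Other studies have optimized parametric networks of about ten neurons \cite{Tkacik,Zylberberg}, or populations that encode a scalar \cite{Kastner,Shao}.

Here we solve the problem of Ref.~\cite{FS}, without the small-noise approximation, to leading order for large and sparsely firing networks. The inputs have independent log-concave components and a common contrast. Theorem~\ref{main} gives the maximal information and shows that redundancy is negligible at the optimum, however strong the noise. The remaining results concern Gaussian components. Theorem~\ref{gauss} evaluates the maximum. Theorem~\ref{planar} shows, for white input, that redundancy returns when each neuron is restricted to a few input dimensions. Theorem~\ref{sync} determines the synchrony forced by a fluctuating contrast.

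The closest mathematical work is on the CEO problem of information theory, in which agents with independent noise send long messages about a common source \cite{Berger}. Its Gaussian case was solved by Oohama \cite{Oohama} and its mutual-information version by Courtade and Weissman \cite{CW}. Bounds for non-Gaussian sources are given in Ref.~\cite{Eswaran}. Our upper bound adapts the argument of Ref.~\cite{CW}. The coding schemes in these works do not apply directly, because a neuron sends only one bit, and that bit is almost always zero. We construct boundaries by combining the idea of random binning \cite{EGK} with the exponential clocks used for channel simulation in Ref.~\cite{LiEG}.

\section{Decision boundaries}

Neuron $i$ has a measurable spiking region $A_i\subset\mathbb R^D$. It observes $Y_i=X+\eta Z_i$, where $\eta>0$ and the $Z_i$ are independent standard Gaussian vectors, and it spikes if $Y_i\in A_i$. Its response function is $p_i(x)=\Pr(x+\eta Z_i\in A_i)$, and $\Hn=\sum_i\av{h(p_i(X))}$, where $h$ is the binary entropy. For smooth boundaries and small $\eta$, this reduces to the weighted boundary area used in Refs.~\cite{SB,FS}.

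The input components are
\begin{equation}\label{input}
X_j=S\,a_j\,\xi_j,\qquad a_j=a(j/D),\qquad j=1,\dots,D .
\end{equation}
The $\xi_j$ are independent, with a common log-concave density of mean zero and variance one. The amplitude spectrum $a$ is positive, continuous and nonincreasing on $[0,1]$, with $\int a^2=1$. The contrast $S>0$ is independent of the $\xi_j$, and $\av{S^2}$ and $\av{|\ln S|}$ are finite. Since the noise is isotropic, the components may refer to any orthonormal basis. We call the input \emph{white} if $S=1$ and $a\equiv1$.

Let $n=\sum_i\sigma_i$. A network is \emph{admissible} if it obeys the metabolic constraint $\av n\le\nb\equiv NP$. With $L=\ln(1/P)$, we study the \emph{sparse limit}
\begin{equation}\label{limit}
P\to0,\qquad \nb\to\infty,\qquad \nb L/D\to\beta\in(0,\infty).
\end{equation}
The noise level, the spectrum and the distributions of $\xi$ and $S$ stay fixed. Note that $\nb=o(D)$ and $L=o(D)$, while $N/D\to\infty$. Let $I_{\max}$ be the supremum of $I$ over admissible networks. A sequence of admissible networks is \emph{optimal} if $I=I_{\max}-o(D)$.

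Since $h(q)\le qL-\ln(1-P)$ for all $q$, any random binary word of length $N$ satisfies, for $P\le1/2$,
\begin{equation}\label{entropy}
H(\sigma)\le\sum_iH(\sigma_i)\le L\av n+2\nb .
\end{equation}
Thus $\beta$ is the entropy available per input dimension, and an admissible network divides it three ways:
\begin{equation}\label{budget}
I+\Hn+R\le\beta D+o(D).
\end{equation}

We need two known inequalities. Put $\psi(t)=t\ln t$ and $\overline f(x)=\av{f(x+\eta Z)}$. For bounded $f\ge0$, the reverse logarithmic Sobolev inequality \cite{BGL} reads
\begin{equation}\label{tilt}
\frac{\eta^2}{2}\,\frac{|\nabla\overline f|^2}{\overline f}\le\overline{\psi(f)}-\psi(\overline f).
\end{equation}
Indeed, weighting the noise distribution by $f$ shifts its mean by $\eta^2\nabla\ln\overline f$, and a shift $\Delta$ costs relative entropy at least $|\Delta|^2/2\eta^2$. Applied to the indicators of $A_i$ and its complement, Eq.~(\ref{tilt}) bounds the Fisher information of the network:
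\begin{equation}\label{fisher}
\cF\equiv\sum_i\av{\frac{|\nabla p_i|^2}{p_i(1-p_i)}}\le\frac{2\Hn}{\eta^2}.
\end{equation}
This also holds at each $x$ before averaging.

The second is the HWI inequality \cite{OV}. If $\mu$ is log-concave and $\nu$ has a bounded Lipschitz density with respect to $\mu$, then $\KL(\nu\|\mu)\le W_2(\nu,\mu)\av{|\nabla\ln(d\nu/d\mu)|^2}_\nu^{1/2}$. Here $\KL$ is the relative entropy and $W_2$ the quadratic transport distance. Let $x$ be a log-concave scalar of variance $v^2$, and let $\nu$ be its posterior after an observation $\omega$ with mean Fisher information $\cF_\omega$. Coupling $\nu$ and $\mu$ independently gives $\av{W_2^2}\le2v^2$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{hwi}
I(x;\omega)\le v\sqrt{2\cF_\omega}.
\end{equation}

\section{Results}

\subsection{General solution for the maximal information}

The solution is expressed through a single component $x=v\xi$, observed as $y=x+\eta z$. A \emph{probe} $f$ is a finite list of bounded measurable functions $f_\alpha(y)\ge0$. Given $x$, it produces independent Poisson counts $\Pi_\alpha$ with means $\overline{f_\alpha}(x)$. Its information and its cost are
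\[
\cI_v(f)=I(x;\Pi),\qquad \cK_v(f)=\sum_\alpha\av{\psi(f_\alpha(y))-\psi(\overline{f_\alpha}(x))}.
\]
For $\lambda>0$ define
\[
g_v(\lambda)=\sup_f\,[\cI_v(f)-\lambda\cK_v(f)],\qquad G_s(\lambda)=\int_0^1g_{sa(u)}(\lambda)\,du,\qquad G(\lambda)=\av{G_S(\lambda)}.
\]

\begin{theorem}\label{main}
For the inputs (\ref{input}) and any $\eta>0$, in the sparse limit,
\begin{equation}\label{capacity}
\frac{I_{\max}}D\to C\equiv\min_{\lambda>0}\frac{\lambda\beta+G(\lambda)}{1+\lambda}.
\end{equation}
The minimum is positive and is attained at some $\lambda_*>0$. Every admissible sequence satisfies
\begin{equation}\label{penalty}
I+\frac{\lambda_*}{1+\lambda_*}R\le CD+o(D).
\end{equation}
Hence every optimal sequence has $R/I\to0$. If $S$ is constant, some optimal sequence also has $\Jp\to0$.
\end{theorem}

We first record three properties of probes. By Eqs.~(\ref{tilt}) and (\ref{hwi}),
\begin{equation}\label{probe}
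\cI_v\le2v\sqrt{\cK_v}/\eta,\qquad 0\le g_v(\lambda)\le v^2/\lambda\eta^2 .
\end{equation}
Next, for a fixed probe $\cI_v$ and $\cK_v$ are bounded and continuous in $v$. This follows by dominated convergence, since Gaussian averages of bounded functions are continuous and the count probabilities are bounded by $\prod_\alpha c^{\Pi_\alpha}/\Pi_\alpha!$ for a constant $c$. Finally, $g_v$ is nondecreasing in $v$. For $c\ge1$, the probe $y\mapsto\langle f(y/c+\eta\sqrt{1-c^{-2}}\,z')\rangle_{z'}$ produces at amplitude $cv$ the same counts as $f$ does at amplitude $v$, and by Jensen's inequality it costs no more.

The proof has three steps. We bound the information of an arbitrary network, construct boundaries for a small block of components, and then assemble the blocks.

\medskip\noindent\emph{Step 1: upper bound.} Condition on $S=s$. Reveal the observation of each neuron one component at a time, and let
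\[
m_{ij}=\Pr(\sigma_i=1\,|\,X,Y_{i1},\dots,Y_{ij}),\qquad m_{i0}=p_i(X),\quad m_{iD}=\sigma_i .
\]
Let $Q_j$ consist of all $X_l$ with $l\ne j$ and all $Y_{il}$ with $l<j$. It is independent of $X_j$ and of the noise in component $j$. The chain rule therefore gives $I(X;\sigma)\le\sum_jI(X_j;\sigma|Q_j)$. For fixed $Q_j$ we can write $m_{ij}=f_i(Y_{ij})$ and $m_{i,j-1}=\overline{f_i}(X_j)$, which defines a probe. Given also $X_j$, the neurons spike independently with probabilities $q_i=\overline{f_i}(X_j)$.

A spike of probability $q$ can be generated as the event that $\Pi\ge1$ or $\zeta=1$, where $\Pi$ is Poisson with mean $q$ and $\zeta$ is an independent bit with mean $\rho(q)=1-(1-q)e^q$. By conditional independence,
\[
I(X_j;\sigma|Q_j)\le I(X_j;\Pi|Q_j)+I(X_j;\zeta|Q_j).
\]
The first term is at most $g_{sa_j}(\lambda)+\lambda\sum_i\av{\psi(m_{ij})-\psi(m_{i,j-1})}$. When we sum over $j$, the costs telescope to $\sum_i\av{-p_i\ln p_i}\le\Hn$.

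For the second term, use $\rho'(q)=qe^q$ and $\rho(q)\ge q^2/2$. The Fisher information of $\zeta_i$ about $X_j$ is
\[
\frac{q_i^2e^{q_i}(q_i')^2}{\rho(q_i)(1-q_i)}\le\frac{2e\,(q_i')^2}{1-q_i}\le\frac{4e}{\eta^2}\Big[\overline{\psi(1-f_i)}-\psi(1-\overline{f_i})\Big].
\]
After averaging, the brackets telescope over $j$ to $\av{-\psi(1-p_i)}\le\av{p_i}$. Equation~(\ref{hwi}), the Cauchy--Schwarz inequality and $\sum_ja_j^2\le D$ now give
\[
\sum_jI(X_j;\zeta|Q_j)\le(s/\eta)\sqrt{8eD\av{n|S=s}}.
\]
The average over $S$ is $O(\sqrt{D\nb})=o(D)$. Monotonicity gives $\sum_jg_{sa_j}\le DG_s$. Hence $I(X;\sigma|S)\le DG(\lambda)+\lambda\Hn+o(D)$.

It remains to bound $I-I(X;\sigma|S)=I(S;\sigma)\le I(S;X)$. If $\varrho$ is the density of $\xi$ and $c\ge1$, log-concavity implies
\[
\KL(\xi\|c\xi)\le\ln c+(1-1/c)\av{\ln[\varrho(\xi)/\varrho(0)]}=O(c-1).
\]
Round $S$ up to an integer power $\hat S$ of $1+\delta$. Then $H(\hat S)$ is finite, and $I(S;X)\le H(\hat S)+O(\delta)D$. As $\delta$ is arbitrary, $I(S;X)=o(D)$. We have shown that $I\le DG(\lambda)+\lambda\Hn+o(D)$. Eliminating $\Hn$ with Eq.~(\ref{budget}), we obtain for every $\lambda>0$
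\begin{equation}\label{upper}
(1+\lambda)I+\lambda R\le D[\lambda\beta+G(\lambda)]+o(D).
\end{equation}

\medskip\noindent\emph{Step 2: boundaries for one block.}

\begin{lemma}
Fix a probe $f$, constants $b,\epsilon>0$ and $0<\pi\le1$, and put $p=P/\pi$. There is an integer $m$ such that the following holds for all small $P$, with $k=\lfloor mL/b\rfloor$ and $M=\lfloor m/p\rfloor$. There are $M$ independent random regions in $\mathbb R^k$, each containing any given point with probability $p$. For every input of the form $X_j=v_j\xi_j$, their information, averaged over the regions, is at least
\[
\min\Big\{\sum_j\cI_{v_j}(f),\ kb-\sum_j\cK_{v_j}(f)\Big\}-\epsilon k .
\]
\end{lemma}

\begin{proof}
Take $m>2\sup\sum_\alpha f_\alpha$. Consider the channel that turns a scalar $y$ into the letter $\alpha$ with probability $f_\alpha(y)/m$, and into a blank otherwise. Applied to each of the $k$ components, it produces a word $u$ with probability $W(u|y)$. Give each neuron $i$ and word $u$ an independent exponential clock $\tau_{iu}$ of mean one, and set
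\begin{equation}\label{regions}
A_i=\bigcup_u\{y:\ \tau_{iu}\le t_0W(u|y)\},\qquad 1-e^{-t_0}=p .
\end{equation}
Let $T_i$ be the minimum of $\tau_{iu}/W(u|Y_i)$ over $u$, and let $U_i$ be the minimizing word. The neuron spikes exactly when $T_i\le t_0$. Given $Y_i=y$, the variable $T_i$ is exponential with mean one, and $U_i$ is independent of it with distribution $W(\cdot|y)$. So $\Pr(y\in A_i)=p$. After averaging over clocks, the set $\Omega$ of spiking neurons is independent of $X$ and of all the $(Y_i,U_i)$, and its size $n$ is binomial with parameters $M$ and $p$. In this ensemble let
\[
\kappa=I(Y_1;U_1|X),\qquad I_\ell=I(X;U_1,\dots,U_\ell).
\]
Both are $O(k)$ for fixed $\ell$. The sequence $I_\ell$ is concave, because the $U_i$ are independent and identically distributed given $X$. We first let $k\to\infty$ at fixed $m$. All estimates are uniform in the $v_j$.

\emph{Noise entropy.} If neuron $i$ spikes, then $A_i$ contains every $y$ with $W(U_i|y)\ge W(U_i|Y_i)$. Hence $p_i(X)\ge q(Y_i)$, where
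\[
q(y)={\Pr}_{Z'}\big[W(U_i|X+\eta Z')\ge W(U_i|y)\big].
\]
Fix the values of $X$ and $U_i$. If $y$ is drawn from the Gaussian noise distribution around $X$, then $\Pr[q(y)\le t]\le t$, so $\av{q^{-\theta}}\le1/(1-\theta)$ for $0<\theta<1$. The actual conditional distribution of $Y_i$ has mean relative entropy $\kappa$ from that Gaussian. The variational inequality
\begin{equation}\label{dv}
\av F_\nu\le\KL(\nu\|\mu)+\ln\av{e^F}_\mu,
\end{equation}
with $F=-\theta\ln q$ and $\theta=1-1/k$, gives $\av{-\ln q(Y_i)}\le\kappa+O(\ln k)$. Now $\av{h(p_i)}\le\av{-\sigma_i\ln p_i(X)}+p$, and $\sigma_i$ is independent of $q(Y_i)$. The mean noise entropy is therefore at most $\av n\kappa+o(k)$.

\emph{Response entropy.} For given regions, the probability of the observed pattern is at most $Q=\int\prod_{i\in\Omega}p_i(x)\,d\mu(x)$, where $\mu$ is the input distribution. Condition on $X$ and on all $(Y_i,U_i,T_i)$. The clocks of different neurons remain independent. Those with $u\ne U_i$ equal $T_iW(u|Y_i)$ plus fresh exponentials, so together they cover any given point with probability at most $p$. The remaining clock covers $y$ only if $W(U_i|y)\ge(T_i/t_0)W(U_i|Y_i)$. By Markov's inequality, for $i\in\Omega$ the conditional mean of $p_i(x)$ is at most
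\[
\frac{t_0}{T_i}\left[p+\frac{\overline W(U_i|x)}{W(U_i|Y_i)}\right].
\]
Expanding the product, the conditional mean of $Q$ is at most
\[
\prod_{i\in\Omega}\frac{t_0}{T_i}\ \sum_{B\subset\Omega}p^{\,n-|B|}e^{-\iota_B},\qquad
\iota_B=\ln\frac{\prod_{i\in B}W(U_i|Y_i)}{\int\prod_{i\in B}\overline W(U_i|x)\,d\mu(x)} .
\]
The mean of $\iota_B$ is $I(Y_B;U_B)=I_{|B|}+|B|\kappa$. It is a sum of $k$ independent terms, each the difference of two log-probabilities of a string of $|B|$ letters. Its standard deviation is thus $O(|B|\sqrt k)$. Since $\av{n2^n}$ is bounded, the largest deviation from the mean among all $B\subset\Omega$ has expectation $O(\sqrt k)$. Also $\av{\sum_{i\in\Omega}\ln(t_0/T_i)}\le Mt_0=O(1)$. By Jensen's inequality the mean response entropy is at least
\[
\av{\min_{0\le\ell\le n}\big[(n-\ell)\ln(1/p)+I_\ell+\ell\kappa\big]}-o(k).
\]
By concavity the minimum is at $\ell=0$ or $\ell=n$. Subtracting the noise entropy, the mean information is at least
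\begin{equation}\label{block}
\av{\min\{I_n,\ n[\ln(1/p)-\kappa]\}}-o(k).
\end{equation}

We now take $m$ large, so that $n/m$ is close to one in mean square. The nonblank letters contribute exactly $\sum_j\cK_{v_j}/m$ to $\kappa$, and the blank contributes $O(k/m^2)$. Moreover $m\ln(1/p)=kb+o(k)$. In each component the numbers of nonblank letters of each type are a sufficient statistic. As $m\to\infty$ and $n/m\to1$, their multinomial distribution converges to that of the probe counts. The convergence is uniform in $x$, under the same summable bound as before. Hence $(I_n-\sum_j\cI_{v_j})/k\to0$ uniformly, and Eq.~(\ref{block}) gives the claim.
\end{proof}

\noindent\emph{Step 3: assembling the network.} A \emph{plan} assigns a probe to each cell of a finite rectangular grid in a bounded part of the $(s,u)$ plane, and the zero probe elsewhere. The grid values of $s$ must not be atoms of $S$. Averaging $\cK_{Sa(u)}$ and $\cI_{Sa(u)}$ over $S$ and $u\in[0,1]$ gives a pair $(K_0,I_0)$. Two plans can be interleaved on thin strips in $u$, so the closure of the set of pairs is convex. Let $\Gamma(c)$ be the largest $I_0$ in this closure with $K_0\le c$.

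The function $\Gamma$ is concave, and by Eq.~(\ref{probe}) it tends to zero with $c$. It is unbounded, because the count of the probe $t\,1_{\{y>0\}}$ determines $x$ as $t\to\infty$. It is therefore continuous and strictly increasing. Furthermore,
\begin{equation}\label{dual}
\sup_c\,[\Gamma(c)-\lambda c]=G(\lambda).
\end{equation}
To see that plans approach $G$, note that $g_v$ is a supremum of continuous functions of $v$, and hence of countably many of them. By monotone convergence, finitely many probes and a bounded range of $s$ come arbitrarily close to $G$. By uniform continuity, the choice among these probes can be made constant on the cells of a fine grid.

Let $c_*>0$ solve $c_*+\Gamma(c_*)=\beta$. Equation~(\ref{dual}) shows that $[\lambda\beta+G(\lambda)]/(1+\lambda)\ge\Gamma(c_*)$ for all $\lambda$. Equality holds when $\lambda$ is the slope $\lambda_*>0$ of a supporting line at $c_*$. Thus $C=\Gamma(c_*)>0$, and Eq.~(\ref{upper}) proves Eq.~(\ref{penalty}).

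Choose a plan with $I_0>C-\epsilon$ and $I_0+K_0<\beta$. After refining the grid, give each cell a constant $b>\cI+\cK$, such that the average $\beta'$ of $b$ is still below $\beta$. Call the grid intervals in $s$ \emph{classes}, and discard those of probability zero. For a class of probability $\pi$, cut the components in each of its cells into blocks, and attach to each block the neurons of the Lemma. Only $o(D)$ components are left over. Each block uses $[1+o(1)]b\pi/LP$ neurons per component, so the total is $[\beta'/\beta+o(1)]N<N$. The unused neurons stay silent.

Suppose first that only the neurons in the class of $S$ could fire, and call this response $\sigma^\circ$. Blocks are independent given $S$, so on average over the regions $I(X;\sigma^\circ|S)\ge(I_0-\epsilon)D-o(D)$. The mean spike count is $[\beta'/\beta+o(1)]\nb$.

In the actual network, each neuron estimates $S^2$ by $|Y_i|^2/D-\eta^2$ and fires only if the estimate belongs to its class. This intersects its region with a spherical shell. By the law of large numbers the test errs with probability $o(1)$. Since a random region contains each point with probability $p$, the words $\sigma$ and $\sigma^\circ$ differ on average in $o(\nb)$ places. By Eq.~(\ref{entropy}) their difference has entropy $o(D)$. The mean of $I\ge I(X;\sigma|S)$ is therefore at least $(C-2\epsilon)D-o(D)$.

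It remains to fix the regions. The spike probabilities of the neurons are independent random numbers in $[0,1]$, so their sum has variance $O(\nb)$ and exceeds $\nb$ with probability $o(1)$. By Eq.~(\ref{entropy}), $I/D$ has a bounded second moment, so discarding an event of probability $o(1)$ changes its mean by $o(1)$. Some admissible choice thus has $I\ge(C-2\epsilon)D-o(D)$.

For constant $S$ the shells are unnecessary, and $n$ is binomial after averaging over regions. By Markov's inequality, for all but a fraction $o(1)$ of choices its mean squared deviation from the binomial mean is at most $\nb^{3/2}$. For these choices $\Jp\to0$. Letting $\epsilon\to0$ slowly completes the proof of Theorem~\ref{main}.\hfill$\square$

\medskip
In summary, each region (\ref{regions}) is a union of many subunits. A spike identifies the neuron but not the subunit that caused it. The information that would otherwise be repeated across neurons is spent on resolving this ambiguity.

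\subsection{Uniform and Gaussian distributions}

A simple family of probes gives an explicit lower bound for any $\xi$. Let $\chi(y)$ be $y$ clipped to a large interval, and take $f=t(1+\epsilon\chi)/\epsilon^2$. As $\epsilon\to0$, the standardized count converges in distribution to $\sqrt t\,\overline\chi(x)+z'$, with $z'$ standard Gaussian. The cost converges to $(t/2)\av{{\rm Var}(\chi|x)}\le t\eta^2/2$. We remove the clipping and use the lower semicontinuity of mutual information. The entropy power inequality then gives
\begin{equation}\label{linear}
g_v(\lambda)\ge\max_{t\ge0}\Big[\tfrac12\ln(1+tv^2N_\xi)-\tfrac12\lambda\eta^2t\Big],
\end{equation}
where the entropy power $N_\xi$ is $6/\pi e$ for uniform, $e/\pi$ for Laplace and $1$ for Gaussian components. In the Gaussian case this bound is exact. Write $x_+=\max(x,0)$, $\ln_+x=(\ln x)_+$, and
\[
b_d(v)=\frac12\ln_+\frac{v^2}d+\frac{\eta^2}2\Big(\frac1d-\frac1{v^2}\Big)_+ .
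\]

\begin{theorem}\label{gauss}
Let $\xi$ be Gaussian, and let $d>0$ be the unique solution of $\langle\int_0^1b_d(Sa(u))\,du\rangle=\beta$. Then one can take $\lambda_*=d/\eta^2$, and
\[
C=\frac12\av{\int_0^1\ln_+\frac{S^2a(u)^2}{d}\,du}.
\]
For white input, $C$ is the solution of
\begin{equation}\label{white}
C+\frac{\eta^2}2\left(e^{2C}-1\right)=\beta .
\end{equation}
\end{theorem}

\begin{proof}
For the moment let $d=\lambda\eta^2$ be arbitrary. The right side of Eq.~(\ref{linear}) is attained at $t=(1/d-1/v^2)_+$. Its value $\gamma_v$ is $\frac12[\ln(v^2/d)-1+d/v^2]$ if $v^2>d$, and zero otherwise.

The logarithmic Sobolev inequality \cite{Gross} for a centered Gaussian with variances $d_j$ states that
\[
\av{\ln\nu}_\nu\le\sum_j\Big[\tfrac12d_j\av{(\partial_j\ln\nu)^2}_\nu-1-\tfrac12\ln2\pi d_j\Big].
\]
Let $\mu$ be the centered Gaussian with variances $v_j^2$, and take $d_j=\min(d,v_j^2)$. Integration by parts gives $\av{(\partial_j\ln\nu)^2}_\nu=\av{(\partial_j\ln(\nu/\mu))^2}_\nu+2/v_j^2-\av{x_j^2}_\nu/v_j^4$. Substituting, we find
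\begin{equation}\label{lsi}
\KL(\nu\|\mu)\le\frac d2\av{\Big|\nabla\ln\frac\nu\mu\Big|^2}_\nu+\sum_j\gamma_{v_j}
+\frac12\sum_j\Big(1-\frac d{v_j^2}\Big)_+\Big(\frac{\av{x_j^2}_\nu}{v_j^2}-1\Big).
\end{equation}
Apply this in one dimension to the posterior given the counts of a probe. The last term averages to zero, and Eq.~(\ref{tilt}) gives $\cI_v\le\lambda\cK_v+\gamma_v$. Hence $g_v=\gamma_v$.

The mean of $b_d$ decreases continuously from infinity to zero as $d$ grows, strictly while it is positive, so it equals $\beta$ exactly once. At that $d$, let $I_0$ and $K_0$ be the means of the two terms of $b_d$. Equation~(\ref{linear}) gives $G(\lambda)\ge I_0-\lambda K_0$ for all $\lambda$, with equality at $\lambda=d/\eta^2$. Since $I_0+K_0=\beta$, the minimum in Eq.~(\ref{capacity}) is $I_0$.
\end{proof}

Equation~(\ref{white}) coincides with Oohama's formula for infinitely many agents with long messages \cite{Oohama}. Sparse spikes therefore lose nothing to such agents at equal entropy.

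A single neuron with white Gaussian input and small noise is best served by a planar boundary \cite{SB}. In a large network, planar boundaries lose information, and the loss is accompanied by Ising interactions.

\begin{theorem}\label{planar}
Let the input be white and Gaussian, and put $r=1+2\beta/(1+\eta^2)$, so that $\frac12\ln r<C$.

(a) Suppose that each $A_i$ is determined by a projection of dimension at most $k$, which may differ between neurons, and that $k=o(L)$. In the sparse limit every such admissible sequence has
\[
I\le\frac D2\ln r+o(D),\qquad R\ge\frac D2\left(e^{2I/D}-1\right)-I-o(D).
\]

(b) If $D/L^2\to\infty$, there is an admissible sequence of planar boundaries, with unit normals $\mathbf e_i$, for which $I/D\to\frac12\ln r$ and $R/D\to\frac12(r-1-\ln r)$. Its response distribution has relative entropy $o(D)$ with respect to an Ising model with couplings
\begin{equation}\label{hebb}
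J_{ij}=\Big(1-\frac1r\Big)\frac D{\nb}\,\mathbf e_i\cdot\mathbf e_j-J_0 ,
\end{equation}
where $J_0$ is the same for all pairs.
\end{theorem}

\begin{proof}
The inequality $\frac12\ln r<C$ follows from Eq.~(\ref{white}) and $2C<e^{2C}-1$.

(a) Apply Eq.~(\ref{lsi}) to the posterior given $\sigma$, with $d=1/(1+\cF/D)$. This gives $I\le(D/2)\ln(1+\cF/D)$.

Let $x'$ be the projection seen by neuron $i$. The Hessian of $\ln p_i$ in $x'$ is a covariance matrix divided by $\eta^4$, minus the identity divided by $\eta^2$. This gives the Li--Yau inequality $|\nabla p_i|^2/p_i\le\Delta p_i+kp_i/\eta^2$ \cite{LiYau}. Gaussian integration by parts gives $\av{\Delta p_i}\le\av{|x'|^2p_i}$. Now use Eq.~(\ref{dv}) with $F=\theta|x'|^2/2$, $0<\theta<1$, and with $\nu$ the input distribution given a spike. Since $\av{p_i}\KL(\nu\|\mu)\le I(X;\sigma_i)$,
\[
\av{|x'|^2p_i}\le\frac2\theta I(X;\sigma_i)+\frac{k\av{p_i}}\theta\ln\frac1{1-\theta}.
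\]
Equation~(\ref{tilt}) also gives $|\nabla p_i|^2/(1-p_i)\le2p_i/\eta^2$. We sum over neurons, use $k\nb=o(D)$, and let $\theta\to1$, obtaining
\begin{equation}\label{lowdim}
\cF\le2(I+R)+o(D).
\end{equation}
Since $\cF\ge D(e^{2I/D}-1)$, the bound on $R$ follows. Equations~(\ref{lowdim}), (\ref{fisher}) and (\ref{budget}) give $(1+\eta^2)\cF\le2\beta D+o(D)$, which yields the bound on $I$. If that bound is attained, all three inequalities are equalities up to $o(D)$. Then $R$ has the value in (b), and
\begin{equation}\label{hresp}
\Hr/D\to\beta-\tfrac12(r-1-\ln r).
\end{equation}

(b) Draw the $\mathbf e_i$ independently and uniformly from the unit sphere. Let $A_i=\{y:\mathbf e_i\cdot y>z\sqrt{1+\eta^2}\}$, where a standard Gaussian exceeds $z$ with probability $P$. Every neuron then has spike probability $P$. With $\varphi$ the standard Gaussian density, $z^2\sim2L$ and $\varphi(z)^2\sim2LP^2$. Put
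\[
V=\sqrt{D/\nb}\,\sum_i\sigma_i\mathbf e_i,\qquad \hat n=n/\nb .
\]
Since $\av{\sigma_i\,\mathbf e_i\cdot X}=\varphi(z)/\sqrt{1+\eta^2}$, we have $\av{V\cdot X}\sim D\sqrt{r-1}$ for every choice of normals.

The Gaussian variables thresholded by two neurons have correlation $\rho=\mathbf e_i\cdot\mathbf e_j/(1+\eta^2)$. By Plackett's identity \cite{Plackett} the covariance of their spikes is
\[
c_{ij}=\varphi(z)^2\int_0^\rho\frac{e^{z^2t/(1+t)}}{\sqrt{1-t^2}}\,dt,\qquad\text{so}\qquad
|c_{ij}|\le\varphi(z)^2|\rho|\,e^{(z^2+c)|\rho|},
\]
where $c$ depends only on $\eta$. The variable $\sqrt D\,\mathbf e_i\cdot\mathbf e_j$ is sub-Gaussian with mean zero and variance one, and $z^2=o(\sqrt D)$. Averaging over the normals therefore gives
\[
\av{(\hat n-1)^2}\to0,\qquad
\av{|V|^2}\le D+[1+o(1)]\frac{N^2\varphi(z)^2}{\nb(1+\eta^2)}=Dr+o(D).
\]
For fixed normals, estimating $X$ by the best multiple of $V$ shows that
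\[
I\ge-\frac D2\ln\left[1-\frac{\av{V\cdot X}^2}{D\av{|V|^2}}\right].
\]
Together with (a), this implies $\av{|V|^2}\ge Dr-o(D)$ for every choice. Thus, with probability tending to one, the normals satisfy $\av{|V|^2}=Dr+o(D)$, $\av{(\hat n-1)^2}=o(1)$ and $I=(D/2)\ln r+o(D)$.

Let $\theta_0=1-1/r$, and consider the distribution
\[
Q_\sigma=Z^{-1}P^{\,n}\exp\left[\tfrac12\theta_0|V|^2-MD(\hat n-1)^2\right].
\]
It has the form (\ref{ising}), with couplings (\ref{hebb}) and $J_0=2MD/\nb^2$. A uniform unit vector satisfies $\langle e^{\sqrt D\,\mathbf e\cdot x}\rangle\le e^{|x|^2/2}$. Averaging this over Gaussian $x$ shows that, for a fixed word and $0\le\theta\hat n<1$, the mean of $e^{\theta|V|^2/2}$ over normals is at most $(1-\theta\hat n)^{-D/2}$. Also $\sum_\sigma P^{\,n}\le e^{\nb}$.

Fix a small $\epsilon>0$. By Markov's inequality, two bounds hold with probability tending to one. First, the words with $|\hat n-1|\le\epsilon$ contribute at most $e^{o(D)}[1-\theta_0(1+\epsilon)]^{-D/2}$ to $Z$. Second, $\sum_{\sigma\ne0}P^{\,n}e^{|V|^2/4\hat n}\le e^D$, so that $|V|^2\le4\hat n(D+nL)$ for every word. If $M$ is large enough, depending on $\epsilon$ and $\beta$, the exponent in $Q_\sigma$ is then negative whenever $|\hat n-1|>\epsilon$, and those words contribute at most $e^{\nb}$. Consequently $\ln Z\le(D/2)\ln r+O(\epsilon)D+o(D)$, and
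\[
-\av{\ln Q_\sigma}/D\le\beta-\tfrac12(r-1)+\tfrac12\ln r+O(\epsilon)+o(1).
\]
Subtract Eq.~(\ref{hresp}) and let $\epsilon\to0$ slowly.
\end{proof}

The couplings (\ref{hebb}) are those of a Hopfield network \cite{Hopfield} with uniform inhibition. The entropy of the pairwise maximum entropy model lies between $\Hr$ and $-\av{\ln Q_\sigma}$. Pairwise interactions therefore account for a fraction $1-o(1)$ of the multi-information of this network. Since $NP\to\infty$, this is outside the regime $NP\ll1$ in which pairwise models succeed for perturbative reasons \cite{Roudi}.

\subsection{Naturalistic distributions}

Reference~\cite{FS} modeled natural signals by independent Laplace components. By Theorem~\ref{main}, a large sparse network can encode these optimally with $R/I\to0$ and $\Jp\to0$. The heavy tails of natural images, however, are largely due to a fluctuating variance shared among components \cite{Ruderman,Wainwright}. In Eq.~(\ref{input}), Gaussian $\xi$ and exponentially distributed $S^2$ also give Laplace marginals, and now the optimal network must be coupled.

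\begin{theorem}\label{sync}
Let $\xi$ be Gaussian, take $d$ from Theorem~\ref{gauss}, and put $w(s)=\beta^{-1}\int_0^1b_d(sa(u))\,du$. In the sparse limit every optimal sequence satisfies
\begin{equation}\label{count}
\av{\left|n/\nb-w(S)\right|}\to0,\qquad \liminf\Jp\ge J_*\equiv\ln\av{w(S)^2}.
\end{equation}
If $(n/\nb)^2$ is uniformly integrable, then $\Jp\to J_*$. We have $J_*=0$ if $S$ is constant, and $J_*>0$ otherwise. If $a\equiv1$ and $S$ has a positive density on $(0,\infty)$, then at fixed $\beta$ the value $J_*$ increases strictly with $\eta$ and diverges as $\eta\to\infty$.
\end{theorem}

\begin{proof}
We will apply the upper bound separately at each level of activity. To do so, we introduce an observation that reveals the activity but has little Fisher information. Let $\Lambda=\sum_ip_i$. Given $X$, let $B$ be an independent Poisson count with mean $\Lambda(X)/\sqrt{\nb}$. The conditional variances of $n$ and $B$ are at most their conditional means, so
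\begin{equation}\label{track}
\av{\left|n/\nb-B/\sqrt{\nb}\right|}\to0 .
\end{equation}
The entropy of $B$ is $O(\ln\nb)=o(D)$. Since $|\nabla\Lambda|^2/\Lambda\le\sum_i|\nabla p_i|^2/p_i$, its mean Fisher information is at most $\cF/\sqrt{\nb}=o(D)$.

For each value of $\Theta=(S,B)$, let $DI_\Theta$ and $DK_\Theta$ be the information and the noise entropy conditional on that value, and put $b_\Theta=L\av{n|\Theta}/D$. Equation~(\ref{entropy}) gives $I_\Theta+K_\Theta\le b_\Theta+o(1)$. Since $I(\Theta;\sigma)\le I(S;X)+H(B)=o(D)$, optimality gives $\av{I_\Theta}\ge C-o(1)$.

Fix $\lambda>0$. Apply Eq.~(\ref{lsi}) with parameter $\lambda\eta^2$, taking for $\mu$ the input distribution given $S$ and for $\nu$ the posterior given $(\Theta,\sigma)$. The mean of the left side given $\Theta$ is at least $DI_\Theta$. On the right, $\nabla\ln(\nu/\mu)$ is the sum of $\nabla\ln\Pr(\sigma|x)$ and $\nabla\ln\Pr(B|x)$. The first has mean zero given $(X,\Theta)$, so the cross term vanishes, and its square is controlled by Eq.~(\ref{fisher}). The last term of Eq.~(\ref{lsi}) becomes the conditional mean of a sum of the variables $\xi_j^2-1$, with bounded weights that depend only on $S$. Its mean absolute value is $O(\sqrt D)$. Hence $I_\Theta\le G_S(\lambda)+\lambda K_\Theta$, and so
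\[
I_\Theta\le\ell_\lambda\equiv\frac{\lambda b_\Theta+G_S(\lambda)}{1+\lambda},
\]
both up to errors whose mean absolute value tends to zero.

Admissibility gives $\av{\ell_{\lambda_*}}\le C+o(1)$, whereas $\av{\min(\ell_{\lambda_*},\ell_\lambda)}\ge C-o(1)$. Thus $\av{(\ell_{\lambda_*}-\ell_\lambda)_+}\to0$ for each $\lambda\ne\lambda_*$. Now
\[
\ell_{\lambda_*}-\ell_\lambda=\frac{(\lambda_*-\lambda)\,[b_\Theta-\tilde b_\lambda(S)]}{(1+\lambda_*)(1+\lambda)},\qquad
\tilde b_\lambda(s)=G_s(\lambda_*)-(1+\lambda_*)\frac{G_s(\lambda)-G_s(\lambda_*)}{\lambda-\lambda_*}.
\]
The explicit function $g_v=\gamma_v$ is continuously differentiable in $\lambda$, and $g_v-(1+\lambda)g_v'=b_d(v)$ at $\lambda_*$. Hence $\tilde b_\lambda(s)\to\beta w(s)$ as $\lambda\to\lambda_*$. Taking $\lambda$ on either side of $\lambda_*$ shows that $b_\Theta-\beta w(S)\to0$ in probability. The convergence also holds in mean, because $b_\Theta\ge0$, $\av{b_\Theta}\le\beta+o(1)$ and $\av w=1$. By Eq.~(\ref{track}), $n/\nb$ is close in mean to its conditional expectation given $\Theta$. This proves the first part of Eq.~(\ref{count}).

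For a random pair, $P_{11}=\av{n(n-1)}/[N(N-1)]$, $P_{10}=P_{01}=\av n/N-P_{11}\le P$, and $P_{00}\to1$. Fatou's lemma gives the lower bound on $\Jp$, and uniform integrability gives convergence. The function $w$ is strictly increasing where it is positive, and $\av w=1$. So $\av{w^2}>1$ unless $S$ is constant.

Finally let $a\equiv1$, and compare noise levels $\eta<\eta'$. Because $\beta$ is fixed, $d<d'$. The difference $w_{\eta'}-w_\eta$ is zero for $s^2\le d$ and negative for $d<s^2\le d'$. For $s^2>d'$ it equals a constant minus $(\eta'^2-\eta^2)/2\beta s^2$, which increases with $s$. Its mean is zero, so it changes sign exactly once, at some $s_0$. With $F=w_{\eta'}+w_\eta$,
\[
\av{w_{\eta'}^2-w_\eta^2}=\av{(w_{\eta'}-w_\eta)\,[F(S)-F(s_0)]}>0 .
\]
As $\eta\to\infty$, the bound $\eta^2\av{(1/d-1/S^2)_+}\le2\beta$ forces $d\to\infty$. The Cauchy--Schwarz inequality then gives $\av{w^2}\ge1/\Pr(S^2>d)\to\infty$.
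\end{proof}

For a flat spectrum, the population is almost silent when $S^2<d$, and its activity grows logarithmically at high contrast. For exponential $S^2$ of mean one, the silent fraction of inputs is $1-e^{-d}$, and $J_*\ge d$. A positive coupling is consistent with $R=o(D)$: modulating all rates by a common factor costs entropy of order $\nb$, while the information is of order $\nb L$.

\section{Discussion}

In the sparse limit, the maximal information of a network of decision boundaries can be found without assuming their shape. For the inputs (\ref{input}), neither strong noise, nor non-Gaussian components, nor an excess of neurons over input dimensions makes extensive redundancy useful. Equation~(\ref{penalty}) shows that each nat of redundancy costs a fixed amount of information. This does not contradict the two-neuron results of Ref.~\cite{FS}, but it shows that the benefit of coupling for independent Laplace components does not survive at leading order in a large sparse network.

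We found two sources of interactions. One is limited selectivity. For white Gaussian input, $o(L)$ relevant dimensions per neuron are not enough to approach $C$, while the Lemma comes within any fixed tolerance using $O(L)$ of them. This suggests a role for the multidimensional selectivity of cortical neurons \cite{Rust}. The advantages of irregular, multipeaked tuning have also been studied in Ref.~\cite{Malerba}.

The other source is a shared contrast. Common input is a known mechanism for synchrony \cite{Macke}. Theorem~\ref{sync} shows that, for Gaussian components, information maximization requires synchrony and fixes the whole limiting distribution of the spike count. In this form, the conclusion of Ref.~\cite{FS} that naturalistic inputs call for couplings that grow with noise extends to large networks. It could be tested with two stimulus ensembles that have the same Laplace marginals, one with independent components and one with a shared variance. Only the second forces a positive mean coupling.

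These results have limits. They concern the leading order as $P\to0$, and the approach is governed by $\ln(1/P)$, so corrections at physiological rates may be substantial. They assume noise that is independent between neurons. The boundaries (\ref{regions}) have many subunits, and we have given no efficient way to decode their responses. For uniform and Laplace components we have reduced the problem to one dimension but have not solved it in closed form. The optimum at fixed $P$ remains open.

\end{document}
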